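\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\RH}{\mathrm{RH}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Static Allocation Bound\\ for Robust Parallel Machine Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler who allocates tasks to machines before their durations are known can be measured against one who has perfect hindsight. For two machines and budgeted uncertainty, Cohen, Postek and Shtern bounded the ratio between the two worst-case makespans. In this paper, we obtain their bound from one chain of inequalities for the load of a single machine. The bound is the product of two factors: (i) how much uncertainty can stretch a nominal load, and (ii) how large a nominal load can be relative to the hindsight makespan. The proof needs no formula for the worst-case makespan of any allocation, and it holds unchanged for any number of machines. We show that the bound is attained, and we also prove the companion bound for rolling-horizon policies.

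\medskip\noindent\textit{Key words:} parallel machine scheduling, budgeted uncertainty, perfect hindsight
\end{abstract}

\section{Introduction}\label{sec:intro}

In Parallel Machine Scheduling (PMS), a completion time often has to be promised while the task durations are still uncertain. The simplest plan is a Static Allocation (SA), which fixes the machine of every task in advance. A Rolling Horizon (RH) policy instead selects a task whenever a machine becomes free. Neither can beat Perfect Hindsight (PH), under which the allocation is chosen after all durations are revealed. The distance to PH therefore limits what better planning can gain.

\citet{cps} bound this distance in two theorems, both for two machines and a budgeted uncertainty set. We focus on their Theorem~1, the bound on $\SA/\PH$. Their proof writes the worst-case makespan of the nominally optimal allocation as a maximum, over machines, of maxima over subsets of tasks. It splits this expression into a sum of two maxima, which may be attained on different machines. It then divides by a lower bound on PH, and moves the denominator inside one of the maxima so that each machine is again matched with its own nominal load.

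All of these manipulations can be avoided by following one machine throughout. Let $\lambda$ be the largest factor by which the budget lets all durations grow together, and let $K$ be the largest factor by which it lets the load of one machine grow. A common scaling of the durations does not change which allocations are optimal. Hence, on every machine of a nominally optimal allocation,
\[
\text{realized load}\ \le\ K\cdot\text{nominal load}\ \le\ \frac{K}{\lambda}\,\PH .
\]
The quotient $K/\lambda$ is exactly the bound of \citet{cps}.

This paper makes three contributions:
\begin{enumerate}
\item We prove the bound on $\SA/\PH$ in two displayed formulas, for any number $m$ of machines and without relying on any outside result.
\item For every $m\ge2$ and every relative perturbation size, we give an instance in which the chain above holds with equality.
\item We state and prove the bound on $\RH/\PH$ for $m$ machines, so that both theorems of \citet{cps} are covered.
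\end{enumerate}
The original proof is itself elementary, and we keep its choices of allocation and of test scenario. The simplification lies in how the two are compared.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:bounds} states the bounds and the example. Sections~\ref{sec:insights} and~\ref{sec:future} give practical consequences and open questions. The proofs are in Appendix~\ref{app:proofs}.

\section{Literature review}\label{sec:lit}

We first describe work on the scheduling model, and then the sources of the arguments that we use.

\subsection{Robust PMS under budgeted uncertainty}
The budgeted uncertainty set is due to \citet{bs}. For its discrete version, \citet{bpp} and \citet{bjpr} design algorithms that approximate the best static allocation. \citet{abgm} seek allocations that are also good for a predicted scenario. In these works, the main benchmark for robustness is the static optimum.

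The closest work is \citet{cps}, where the benchmark is PH. For $m=2$, Theorems~\ref{thm:SA} and~\ref{thm:RH} below are their Theorems~1 and~2, in the numbering of the arXiv version. The ideas of using the nominally optimal allocation and of spreading the budget equally over the tasks are theirs. We know of no other proof of their Theorem~1.

\subsection{Single-scenario and list-scheduling arguments}
Solving a problem for one scenario and scaling up is a familiar device in robust optimization. \citet{bg} use it to compare static and adaptive solutions under symmetric uncertainty. For linear objectives, \citet[Lemmas~4--6]{goerigk} shows that the optimizer for a representative scenario is a $t$-approximation of the min-max problem if no scenario increases its cost by a factor above $t$. Our chain applies this pattern to each machine separately, with PH as the benchmark.

The threshold that we use to bound the perturbation of one machine is the standard dual solution of a fractional knapsack problem; compare \citet{bs}. The rolling-horizon bound rests, both here and in \citet{cps}, on the list-scheduling argument of \citet{graham}. We claim no new idea for that part.

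\section{Notation and definitions}\label{sec:notation}

The tasks $[n]=\{1,\dots,n\}$ are available at time $0$ and are processed without preemption on $m$ identical machines. The vector $d$ of their durations, called a \emph{scenario}, lies in a compact set $U\subset\mathbb R^n_{>0}$. The \emph{load} of a set $S\subseteq[n]$ is $d(S)=\sum_{i\in S}d_i$.

An \emph{allocation} is a partition $J=(J_1,\dots,J_m)$ of $[n]$, with empty parts allowed. The optimal makespan for known durations is
\[
\OPT(d)=\min_J\max_{j\in[m]}d(J_j).
\]
By definition, $\OPT(td)=t\,\OPT(d)$ for $t>0$. We compare three worst-case makespans.
\begin{itemize}
\item Under perfect hindsight, $\PH=\max_{d\in U}\OPT(d)$.
\item Under the best static allocation, $\SA=\min_J\max_{d\in U}\max_{j\in[m]}d(J_j)$.
\item For an arbitrary fixed policy that never leaves a machine idle while a task is waiting, $\RH$ is the supremum of its makespan over $d\in U$.
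\end{itemize}

\section{Comparing the policies with perfect hindsight}\label{sec:bounds}

We work with the uncertainty set of \citet{cps}.

\begin{assumption}\label{ass}
There are nominal durations $d^0_i\in[\underline a,\bar a]$, with $0<\underline a\le\bar a<\infty$, a parameter $\alpha>0$ and a budget $\Gamma\in[0,n]$ such that
\[
U=\Bigl\{d\in\mathbb R^n:\ d_i=(1+\alpha u_i)\,d^0_i,\ \ u\in[0,1]^n,\ \ \sum_{i=1}^n u_i\le\Gamma\Bigr\}.
\]
\end{assumption}

The condition $\Gamma\le n$ is implicit in their paper. A larger budget defines the same set as $\Gamma=n$, and must be replaced by $n$ in both bounds. Taking $u_i=\Gamma/n$ for all $i$ shows that
\begin{equation}\label{eq:lambda}
\lambda d^0\in U,\qquad\text{where }\lambda=1+\frac{\alpha\Gamma}{n}.
\end{equation}

\subsection{Bound for the static allocation}

The bound depends on how much of a machine's nominal load is carried by its $\Gamma$ longest tasks. For $S\subseteq[n]$, list the nominal durations of the tasks in $S$ as $p_1\ge\dots\ge p_{|S|}$, and put $p_k=0$ for $k>|S|$. With $g=\lfloor\Gamma\rfloor$, define
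\begin{equation}\label{eq:B}
B(S)=\sum_{k=1}^{g}p_k+(\Gamma-g)\,p_{g+1}.
\end{equation}

\begin{theorem}\label{thm:SA}
Under Assumption~\ref{ass}, let $J$ be any allocation that is optimal for $d^0$, and let $\rho$ be the largest value of $B(S)/d^0(S)$ over its nonempty parts $S$. Then, for any number of machines,
\[
\frac{\SA}{\PH}\le\frac{n}{n+\alpha\Gamma}\,(1+\alpha\rho).
\]
\end{theorem}

For $m=2$ this is precisely Theorem~1 of \citet{cps}, where $B(S)$ is written as
\[
\sum_{k=1}^{\min\{|S|,g\}}p_k+\bigl(\min\{\Gamma,|S|\}-\min\{g,|S|\}\bigr)\,p_{\min\{|S|,g\}+1}.
\]
If $\Gamma<|S|$, this agrees with \eqref{eq:B} term by term. Otherwise, both expressions equal $d^0(S)$.

\subsection{An example with $m+1$ tasks}

The proof of Theorem~\ref{thm:SA} estimates PH from the single scenario \eqref{eq:lambda}. The next result shows that this estimate can be exact, and that no other single scenario could take its place. It is not used in proving either theorem.

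\begin{prop}\label{prop:tight}
Let $m\ge2$, $n=m+1$, $\Gamma=m$ and $d^0=(1,\dots,1)$. For every $\alpha>0$, the bound of Theorem~\ref{thm:SA} holds with equality, and $\lambda d^0$ is the only scenario $d\in U$ with $\OPT(d)=\PH$.
\end{prop}

For instance, two machines, three unit tasks, $\Gamma=2$ and $\alpha=1/2$ give $\SA=3$ and $\PH=8/3$. Both the ratio and the bound equal $9/8$.

\subsection{Bound for rolling-horizon policies}

If machines are never left idle while a task waits, the makespan exceeds the average load by less than one task duration. The scenario \eqref{eq:lambda} measures this excess against PH.

\begin{theorem}\label{thm:RH}
Under Assumption~\ref{ass}, for any number of machines,
\[
\frac{\RH}{\PH}\le1+(m-1)\,\frac{\bar a\,\min\{1+\alpha,\ 1+\alpha\Gamma\}}{\underline a\,(n+\alpha\Gamma)}.
\]
\end{theorem}

For $m=2$ this is Theorem~2 of \citet{cps}.

\section{Managerial insights}\label{sec:insights}

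First, the guarantee of Theorem~\ref{thm:SA} is governed by the machine whose load is most concentrated in its $\Gamma$ longest tasks. Among nominally optimal allocations, the one with the least such concentration has the best guarantee.

Second, the nominal problem need not be solved exactly. If an allocation has nominal makespan at most $\beta\,\OPT(d^0)$, then only the second inequality in \eqref{eq:chain} below changes, by the factor $\beta$. The worst-case makespan of that allocation is thus at most $\beta(1+\alpha\rho)\PH/\lambda$, with $\rho$ computed from its own parts.

\section{Future research}\label{sec:future}

We leave two questions open:
\begin{enumerate}
\item What is the supremum of $\SA/\PH$ over all instances with given $m$ and $\alpha$? Proposition~\ref{prop:tight} gives only a lower bound on it.
\item Can a single-scenario argument give a better bound than Theorem~\ref{thm:SA} for policies that revise the allocation once, such as the two-stage heuristic of \citet{cps}?
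\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:SA}]
Fix a nonempty part $S$ of $J$ and a scenario $d\in U$, given by the vector $u$. Number the tasks of $S$ as in \eqref{eq:B} and put $\theta=p_{g+1}\ge0$. Since $p_k-\theta$ is nonnegative for $k\le g$ and nonpositive for $k>g$,
\[
\sum_{k=1}^{|S|}u_kp_k
=\theta\sum_{k=1}^{|S|}u_k+\sum_{k=1}^{|S|}u_k(p_k-\theta)
\le\theta\Gamma+\sum_{k=1}^{g}(p_k-\theta)
=B(S)\le\rho\,d^0(S).
\]
As $d(S)=d^0(S)+\alpha\sum_{k=1}^{|S|}u_kp_k$, this gives the first inequality in
\begin{equation}\label{eq:chain}
d(S)\le(1+\alpha\rho)\,d^0(S)\le(1+\alpha\rho)\,\OPT(d^0)
=\frac{1+\alpha\rho}{\lambda}\,\OPT(\lambda d^0)\le\frac{1+\alpha\rho}{\lambda}\,\PH .
\end{equation}
The second holds because $J$ is optimal for $d^0$, and the third because $\lambda d^0\in U$. The right-hand side bounds every load of $J$ in every scenario, so it bounds $\SA$. Finally, $1/\lambda=n/(n+\alpha\Gamma)$.
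\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
The nominal optimum is $2$. Each part of a nominally optimal allocation therefore has at most $2\le\Gamma$ tasks, and $\rho=1$. Every allocation puts two tasks on one machine, and the budget suffices to perturb both fully. Hence $\SA\ge2(1+\alpha)$.

Given $d\in U$, put its two shortest tasks on one machine and each other task on a machine of its own. The mean duration is at most $\lambda$, so the pair has load at most $2\lambda$. Every other load is at most $1+\alpha<2\lambda$. Thus $\OPT(d)\le2\lambda$.

Equality requires that the mean of the two shortest durations and the mean of all durations both equal $\lambda$. Since $n\ge3$, this forces $d=\lambda d^0$. Conversely, $\OPT(\lambda d^0)=2\lambda$. So $\PH=2\lambda$ and $\SA/\PH\ge(1+\alpha)/\lambda$, which is the upper bound of Theorem~\ref{thm:SA}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RH}]
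Every $d\in U$ satisfies $d([n])\le m\,\OPT(d)\le m\,\PH$. In particular, \eqref{eq:lambda} gives $m\,\PH\ge\underline a\,(n+\alpha\Gamma)$.

Fix $d\in U$, and let $i$ be a task that finishes last under the policy. Until its start time $s_i$, all machines are busy with other tasks, so $ms_i+d_i\le d([n])\le m\,\PH$. The makespan $s_i+d_i$ therefore satisfies
\[
\frac{s_i+d_i}{\PH}\le1+\frac{(m-1)\,d_i}{m\,\PH}\le1+\frac{(m-1)\,d_i}{\underline a\,(n+\alpha\Gamma)}.
\]
Since $u_i\le\min\{1,\Gamma\}$, we have $d_i\le\bar a\min\{1+\alpha,\,1+\alpha\Gamma\}$. Taking the supremum over $d\in U$ completes the proof.
\end{proof}

\end{document}
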